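# A Reversal Theorem for Global Transport under Classifier-Free Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-agnostic minibatch optimal transport, or global transport (GT), has been observed to harm conditional flow models without guidance and to help them under classifier-free guidance. We prove this reversal for the exact minibatch assignment used in training, with population velocity fields. The data consist of $K$ equally likely, separated classes whose orthogonal centres carry a fraction $R^2$ of the second moment. Each class may have any boundedly supported density with concentrated norm and no dominant direction. Batches have size $K^\alpha$ with $0<\alpha<1$, and the dimension tends to infinity before $K$ does.

For every guidance scale $w\ge1$ we find the exponent $E$ such that the generated samples cover a fraction $K^{-E+o(1)}$ of their class. For independent and class-conditional couplings, $E=(w-1)^2/(2w-1)$. For GT, the exponent is positive at $w=1$, vanishes exactly at
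$$w^\star=\frac1{1-R\sqrt\alpha},$$
and is the smaller of the two beyond a single crossing point. At $w^\star$, the source mismatch of GT and the overshoot of guidance cancel to leading order. If $\alpha\ge R^2$ and the strength of guidance varies moderately between classes, GT also has a strictly better worst class when every coupling is given its best scale.

## 1 Introduction

Flow matching (Lipman et al., 2023) leaves the pairing of noise and data to the user, and a common choice is to solve an assignment problem in each minibatch (Pooladian et al., 2023; Tong et al., 2024). If the assignment ignores labels, each class is trained from its own biased part of the noise, although sampling starts from all of it. Cheng and Schwing (2025) identified this mismatch and removed it by matching within conditions.

Petrović et al. (2026) found that removing it can be a mistake. Their label-blind coupling, GT, loses to independent and class-conditional couplings without guidance. Under classifier-free guidance (CFG; Ho and Salimans, 2022) it wins, and it prefers larger scales. Their analysis bounds the gap between the conditional and unconditional fields along training paths. As they point out, it neither controls guided trajectories nor ranks the generated distributions. This leaves the main question open.

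> **Why should a coupling that gives the wrong conditional law become the better one under guidance, and at what scale?**

We answer it for high-dimensional data with many separated classes. GT moves the training noise of a class towards the centre of that class, so a fresh noise sample starts too far behind. Guidance pushes a sample in the same direction until the unconditional model recognises its class. Either effect alone drives the total variation error to one. At one scale, the push supplies the missing displacement.

Our contributions, under Assumption 1 below and for batches of size $K^\alpha$ with $\alpha<1$, are:

- We reduce the guided flow to a $K$-dimensional system that does not depend on the within-class laws, and compute the class source produced by the exact assignment (Propositions 1 and 2).
- We determine the coverage exponent of all three couplings at every $w\ge1$ (Theorem 3). This proves the reversal and ties the best scale to the label information in the noise: $(1-1/w^\star)^2$ is the limit of $\mathrm{MI}(X_0;C)/\log K$ (Corollary 4).
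- For $\alpha\ge R^2$ and moderately uneven guidance strengths, we prove that tuned GT beats the other two tuned couplings in the worst class (Corollary 5).

## 2 Background and preliminaries

We write $\gamma$ for the standard Gaussian law and its density in any dimension, and $\varphi,\bar\Phi$ for the one-dimensional density and upper tail.

**Guided flows.** Given a coupling of $X_0\sim\gamma$ with labelled data $(X_1,C)$, let $X_t=(1-t)X_0+tX_1$. The population fields are
$$u_t(x\mid c)=\mathbb E[X_1-X_0\mid X_t=x,\,C=c],\qquad u_t(x)=\mathbb E[X_1-X_0\mid X_t=x].$$
CFG starts from $\gamma$ and integrates the ODE with field $u_t+w\,(u_t(\cdot\mid c)-u_t)$. Let $Q^w_t$ be the law of its state at time $t<1$.

**Minibatch couplings.** Draw $n$ independent labelled points and form a batch from

- all of them (*GT*),
- those with the same label as the first (*class-conditional OT*), or
- the first alone (*independent*).

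Draw one Gaussian noise per batch point and find the assignment of least squared distance. The coupling is the law of the first point together with its noise. This is the law of a uniformly chosen training pair.

**Coverage.** For laws $q,p$ and $\varepsilon\in(0,1)$, set
$$\mathrm{cov}_\varepsilon(q\mid p)=\inf\{p(S):q(S)\ge\varepsilon\}.$$
This is the least true mass of a set holding an $\varepsilon$-fraction of the generated samples, that is, the Neyman–Pearson error of testing $q$ against $p$. It equals $\varepsilon$ when $q=p$ has a density, and it is invariant under bijections. If it tends to zero for every $\varepsilon$, the total variation distance tends to one.

## 3 Global Transport in High Dimension

Fix $R,\alpha\in(0,1)$ and put
$$n=\lceil K^\alpha\rceil,\qquad \kappa=\sqrt{1-R^2},\qquad a=R\sqrt\alpha,\qquad A=\sqrt{2\log K}.$$

**Assumption 1.** For fixed $K$, consider a sequence of data laws indexed by the dimension $d$. The label $C$ is uniform on $[K]$, and class $j$ has a density $P_j$ on $\mathbb R^d$. There are $\rho>0$ and orthonormal $e_1,\dots,e_K$, depending on $d$, such that $Y=X_1/\rho$ satisfies:

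1. $|Y|\le2/R$ and $|\langle Y-e_C,e_k\rangle|\le1/4$ for all $k$, almost surely.
2. As $d\to\infty$, $|Y|^2\to R^{-2}$ in probability, and $S=\mathbb E[(Y-e_C)(Y-e_C)^\top]$ has operator norm tending to zero.

The classes need not be Gaussian, log-concave, unimodal or alike. One example is a Gaussian mixture with means $\rho e_j$ and covariances of trace $(R^{-2}-1)\rho^2$ and norm $o(\rho^2)$, conditioned on the first requirement.

**The limit model.** Use the time $\theta=\rho t/(1-t)$ and the state $X_t/(1-t)=X_0+\theta Y$. In these variables each field is a posterior mean of $Y$. Let $\hat p^j_\theta$ be the law of the state in class $j$, and $\hat q_\theta$ the law of the guided state for class $c$.

Let $Z_1,\dots,Z_n$ be standard Gaussian in $\mathbb R^K$, let $C_1,\dots,C_n$ be uniform labels, and let $G_{ik}$ be standard normal, all independent. Let $\sigma$ be the maximum-weight assignment for
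$$M_{ik}=R\,Z_{i,C_k}+\kappa\,G_{ik}.$$
For GT define
$$f_j(z)=n\,\mathbb P(\sigma(1)=1\mid Z_1=z,\ C_1=j).$$
For the other two couplings define $f_j\equiv1$. On $\mathbb R^K$, with standard basis $(e_j)$, set
$$L_j(\theta,x)=f_j(x-\theta e_j)\,e^{\theta x_j-\theta^2/2},\qquad p^j_\theta=\gamma L_j,\qquad h_j=\frac{L_j}{\sum_kL_k}.$$
Let $q_\theta$ be the law of the solution of
$$\dot x=w\,e_c-(w-1)\,h(\theta,x),\qquad x(0)\sim\gamma. \tag{1}$$

**Proposition 1 (Reduction).** *Fix $K$, $w>0$ and $T\ge0$. Under Assumption 1, for each of the three couplings:*

1. *As $d\to\infty$, the laws $\hat q_T$ and $\hat p^c_T$ are within $o(1)$ in total variation of $q_T\otimes\gamma$ and $p^c_T\otimes\gamma$. The first factor lives on the span of the centres.*
2. *For all $d$ and $\theta\ge T$, the guided flow from $T$ to $\theta$ is a bijection. It maps $\hat p^c_T$ to a law within $C_{R,w}K^2e^{-T^2/128}$ of $\hat p^c_\theta$ in total variation.*

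**The class source.** The coupling thus acts only through $f_j\gamma$, the noise law of class $j$. Define
$$J(y)=\alpha-\frac{(\sqrt\alpha-Ry)_+^2}{\kappa^2},\qquad I(y)=y^2-J(y). \tag{2}$$
The function $J$ is nondecreasing, and $I$ is $C^1$ and strictly convex. Also $I(y)\le(y-a)^2/\kappa^2$, with equality for $y\le\sqrt\alpha/R$. In particular, $I\ge0$ vanishes only at $a$.

**Proposition 2 (Source of GT).** *The family $(f_j)$ is equivariant under permutations of the classes. Each $f_j$ is nondecreasing in $z_j$ and nonincreasing in the other coordinates.*

*Fix $c$ and $D>0$. Given $Z\in\mathbb R^K$, call $(j,z)$ admissible if $|z_j|\le DA$ and $|z_k-Z_k|\le1$ for all $k\notin\{j,c\}$. As $K\to\infty$, with probability $1-o(1)$ over $Z\sim\gamma$ and uniformly over admissible pairs,*
$$\log_K f_j(z)=J(z_j/A)+o(1),$$
$$\partial_j\log f_j(z)=\tfrac A2J'(z_j/A)+o(A),\qquad \max_{k\ne j}|\partial_k\log f_j(z)|=o(1).$$

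So GT shifts the noise of a class by $aA$ standard deviations towards its centre. The guided sampler visits places that this noise rarely reaches, which is why tail estimates are needed. They rest on Lemma 6, which shows that a Gaussian assignment problem is extremely unlikely to use any poor entry.

## 4 Coupling Choice Under Guidance

### 4.1 The coverage exponent

A coupling *has exponent $E$ at scale $w$* if the following holds for all $\varepsilon\in(0,1)$ and $\delta>0$ once $K\ge K_0(\varepsilon,\delta,w,R,\alpha)$. For every data sequence satisfying Assumption 1, every class $c$, all large $d$, and then all $t$ close enough to $1$,
$$K^{-E-\delta}\le\mathrm{cov}_\varepsilon(Q^w_t\mid P_c)\le K^{-E+\delta}.$$
The reference $P_c$ is the true class law and is the same for all couplings.

**Theorem 3.** *Let $R,\alpha\in(0,1)$ and $w\ge1$. Put $\lambda=1-1/w$ and $w^\star=1/(1-a)$.*

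1. *The independent coupling and class-conditional OT both have exponent*
$$E_0(w)=\frac{(w-1)^2}{2w-1}.$$
2. *For $w\le w^\star$, GT has exponent*
$$E_{\rm GT}(w)=\frac{w\,(a-\lambda)^2}{1-R^2}.$$
3. *For $w\ge w^\star$, GT has exponent $E_{\rm GT}(w)$ equal to the unique solution $E\ge0$ of*
$$E=I\big(\lambda\sqrt{1+E}\big).$$

The value of $w^\star$ has a simple explanation. Measure time and distance in units of $A$. A class stands out from its $K-1$ competitors when its coordinate reaches $1$. Training paths start at $a$ and move at speed $1$, so they arrive at time $1-a$. Guided paths start at $0$ and move at speed $w$, so they arrive at time $1/w$. The two meet when $1/w=1-a$, and guidance then switches itself off.

### 4.2 The reversal

**Corollary 4.** *In the setting of Theorem 3:*

1. *$E_{\rm GT}$ decreases from $a^2/\kappa^2$ to $0$ on $[1,w^\star]$ and increases afterwards.*
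2. *There is a unique $w_\times\in(1,w^\star)$ such that $E_{\rm GT}>E_0$ on $[1,w_\times)$ and $E_{\rm GT}<E_0$ on $(w_\times,\infty)$.*
3. *For all large $w$, the advantage of GT is $E_0-E_{\rm GT}=\alpha w^2/(2w-1)$.*
4. *The mutual information between noise and label under GT satisfies*
$$\lim_{K\to\infty}\lim_{d\to\infty}\frac{\mathrm{MI}(X_0;C)}{\log K}=R^2\alpha=\Big(1-\frac1{w^\star}\Big)^2.$$

The batch size therefore selects the guidance scale. Any $w\in(1,1/(1-R))$ has exponent zero for exactly one $\alpha$, namely $(1-1/w)^2/R^2$.

### 4.3 Comparing tuned scales

With exact fields, the independent coupling at $w=1$ cannot be beaten. A strict gain between tuned models requires some imperfection, and we consider a simple one. Suppose that the guidance vector of class $c$ is multiplied by a gain $s_c$, so that this class is sampled at scale $ws_c$. The gains range over a fixed finite set with extremes $0<s_-<s_+$, and they are the same for all couplings.

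**Corollary 5.** *In the setting of Theorem 3, let $\alpha\ge R^2$ and suppose that*
$$\frac{s_+}{s_-}=\frac{1+\sqrt E}{1-\sqrt{E/(1+E)}}\qquad\text{for some }0<E\le\min(\kappa^2,a^2/\kappa^2).$$
*Then GT has a scale $w$ at which every class has exponent strictly below $E$. With the independent coupling or class-conditional OT, every $w>0$ leaves a class with coverage at most $K^{-E+o(1)}$.*

## 5 Comparison with Experiments

The ImageNet runs of Petrović et al. have $n=256$ and $K=1000$, so $\alpha\approx0.8$. With the illustrative value $R=0.3$, Theorem 3 gives:

| $w$ | 1 | $w^\star\approx1.37$ | 2 | 4 | 10 |
|---|---|---|---|---|---|
| $E_0$ | **0** | 0.078 | 0.333 | 1.286 | 4.263 |
| $E_{\rm GT}$ | 0.079 | **0** | **0.068** | **0.437** | **1.376** |

Corollary 5 then covers gain ratios up to about $1.75$.

Their measurements show the same pattern. For SiT-B/2, the independent, class-conditional and GT couplings have FID 26.44, 26.72 and 31.16 at $w=1$. At $w=4$ the values are 15.76, 15.59 and 13.41. The first two nearly coincide, and GT changes sides. For SiT-L/2, GT moves the best tested scale from $1.5$ to $1.75$. This comparison is qualitative: FID is not coverage, and we have not estimated $R$.

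## 6 Related Work

**Minibatch couplings.** The closest work is Petrović et al. (2026), who discovered the reversal. They analyse flow acceleration in a Gaussian surrogate for the assignment. Boïté et al. (2026) study the expected minibatch plan, its large-batch limit and its unguided flow. Zhang (2026) observes that the mean of the batch noises is an independent Gaussian component of the coupling. We use a version of that observation in Appendix D.

**Theory of guidance.** Bradley and Nakkiran (2024) and Chidambaram et al. (2024) show that CFG distorts simple distributions. Jiang and Ma (2026) express the guided density by a path integral. Pavasovic et al. (2025) argue that guidance acts only before the class is decided, at the speciation time of Biroli et al. (2024). Ventura et al. (2026) treat many Gaussian classes through a heuristic mean-field analysis of Derrida's (1981) random energy model. Our picture of guidance switching off and our treatment of competing classes come from this line of work, which concerns independent noise. Ventura et al. find no distortion at the scale of $d$ for subexponentially many classes. Coverage is a finer measure and does detect one.

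**Random assignment.** Mordant and Segers (2021) study the optimal value for Gaussian weights. Talagrand (1995, §10) bounds the worst matched edge for uniform costs by an expansion argument. We need the sharp constant for partly correlated Gaussian weights, and obtain it from exchangeability.

## 7 Conclusion

For many separated classes in high dimension, the source mismatch of GT offsets the bias of guidance. The assignment places a fraction $R^2\alpha$ of the label information in the noise, and this fraction determines the scale at which the two errors cancel.

**Limitations and future work.** The limits are taken in order, with no rate in $d$. The classes are equally likely and have orthogonal centres, and the batch is smaller than the number of classes. Exponent zero means coverage $K^{-o(1)}$; we do not claim that sampling at $w^\star$ is exact. The gains in Corollary 5 are a model of network error, not a consequence of training. Larger batches, hierarchical classes and continuous conditions remain open.

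# Appendices

Put $b=\sqrt{2\log n}=(\sqrt\alpha+o(1))A$ and $B=\lceil\log K\rceil$. A quantity is *negligible* if it is $O(K^{-s})$ for every $s$.

## A Thresholds in Gaussian Assignment

For a square matrix $M$, the *threshold* $\Theta$ of entry $(1,1)$ is the least value of $M_{11}$ at which some maximum-weight assignment uses that entry. Let $H$ be $M$ without its first row and column. Let $\xi$ and $\eta$ be the remaining entries of that row and that column. Let $V$ be the optimum of $H$, and let $V-\Delta_{ik}$ be its optimum with row $i$ and column $k$ removed. Comparing assignments that use $(1,1)$ with those that avoid it gives
$$\Theta=\Theta(\xi,\eta):=\max_{i,k}\,(\xi_k+\eta_i-\Delta_{ik}). \tag{3}$$
We use two further facts.

**(T1)** $\Delta_{ik}$ is at least the threshold of $(i,k)$ in $H$. Indeed, the best assignment avoiding $(i,k)$ has value at most $V$.

**(T2)** Let $\mathcal D$ be a set of columns other than the first. Then $\Theta\ge\min_{\mathcal R}\Theta_{\mathcal R}$, where $\Theta_{\mathcal R}$ is the threshold after deleting $\mathcal D$ and an equally large set of rows $\mathcal R\not\ni1$. To see this, set $M_{11}=\Theta$, take an optimal assignment using $(1,1)$, and delete the rows that it sends to $\mathcal D$. What remains is still optimal.

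**Lemma 6.** *Let $M$ have size between $n/2$ and $n$, with i.i.d. nondegenerate Gaussian rows and standard normal entries. Suppose its columns split into mutually independent groups of size at most $B$. For each $\varepsilon>0$ there is $\zeta>0$ such that, for large $K$,*
$$\mathbb P(\Theta\le(1-\varepsilon)b)\le e^{-n^\zeta}.$$

*Proof.* By (T2) and a union bound over at most $n^B$ row sets, we may assume that column 1 is a group by itself. Then $\xi,\eta,H$ are independent, and $H$ has size $N\ge n/3$. We prove the claim with $3\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/2$. Put $x=(1-\varepsilon)b$ and $m=\lfloor n^{\varepsilon^2/2}\rfloor$.

*Step 1: many thresholds cannot all be low.* Border $H$ with $m$ independent copies $\xi^l$ of $\xi$ and $m$ independent copies $\eta^l$ of $\eta$. Fill the new $m\times m$ corner with independent standard normals. The enlarged matrix has i.i.d. rows, so its optimal permutation is uniform. It therefore fixes all $m$ new indices with probability at most $N^{-m}$.

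Any assignment of the enlarged matrix differs from the optimum of $H$ by cycles inside $H$ and by $m$ alternating paths. The cycles gain nothing. Each path joins a new row $l$ to a new column $l'$. It is either a corner entry or gains at most $\Theta(\xi^l,\eta^{l'})$.

Hence the optimum fixes all new indices if every $\Theta(\xi^l,\eta^{l'})\le x$ and the corner entries exceeding $x$ are exactly the diagonal ones. The second event is independent of the first. Since $\bar\Phi(x)=n^{-(1-\varepsilon)^2+o(1)}$, its probability is at least $[\bar\Phi(x)(1-m\bar\Phi(x))]^m\ge(2/N)^m$. It follows that
$$\mathbb P\Big(\max_{l,l'}\Theta(\xi^l,\eta^{l'})\le x\Big)\le2^{-m}. \tag{4}$$

*Step 2: one shifted row dominates $m$ rows.* Let $\xi^+$ be the entrywise positive part. We claim that, for every vector $r$,
$$\mathbb P(\xi^++\varepsilon b\le r)\le\mathbb P(\xi\le r)^m,$$
with inequalities read entrywise. By independence it suffices to treat one group. Let $r_*$ be the least entry of $r$ in that group. If $r_*<\varepsilon b$, the left side is zero. Otherwise
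$$\bar\Phi(r_*-\varepsilon b)\ge e^{\varepsilon^2b^2/2}\,\bar\Phi(r_*)\ge mB\,\bar\Phi(r_*).$$
So the left side is at most $1-mB\bar\Phi(r_*)$, which is at most the right side by a union bound.

The same claim holds for $\eta$. By (3), the event $\{\Theta\le x\}$ is an entrywise upper bound on either argument when the other is fixed. Applying the claim to each argument in turn, and then (4), gives
$$\mathbb P\big(\Theta(\xi^+,\eta^+)\le x-2\varepsilon b\big)\le2^{-m}. \tag{5}$$

*Step 3: negative entries do not matter.* By Chernoff bounds over the independent row-and-group cells, the following hold outside probability $e^{-n^{1/2}}$:

- Each row and each column of $H$ has at least $n^{0.7}$ entries above $0.5b$. The expected number is $n^{0.75+o(1)}$.
- At most $n^{0.6}$ entries of $H$ exceed $1.2b$. The expected number is $n^{0.56+o(1)}$.

Let $U_k=\max_i(\eta_i^+-\Delta_{ik})$. Then $V+U_k$ is the best value for assigning the rows of $H$ to the column $\eta^+$ and the columns of $H$ other than $k$. Fix $k$ and such an assignment. At least $n^{0.7}/2$ rows $i$ have $H_{ik}>0.5b$ and are assigned to a column $k'$ of $H$ with $H_{ik'}\le1.2b$. Moving such a row to $k$ shows that $U_{k'}\ge U_k-0.7b$.

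These columns $k'$ are chosen independently of $\xi$, and $\bar\Phi(0.8b)=n^{-0.64+o(1)}$. Outside probability $e^{-n^{0.05}}$, one of them has $\xi_{k'}>0.8b$, and then $\Theta(\xi,\eta^+)>U_k$. A union bound over $k$ gives
$$\Theta(\xi^+,\eta^+)=\max\Big(\Theta(\xi,\eta^+),\ \max_kU_k\Big)=\Theta(\xi,\eta^+).$$
The transposed argument gives $\Theta(\xi,\eta^+)=\Theta(\xi,\eta)$. Together with (5), this proves the lemma. ∎

## B Proof of Proposition 2

Condition on $C_1=j$ and $Z_1=z$, and write $\Theta(z)$ for the threshold. It is independent of $G_{11}$, so
$$f_j(z)=n\,\mathbb E\,\bar\Phi(U),\qquad U=\frac{\Theta(z)-Rz_j}{\kappa}.$$
By (3), $\kappa U$ is a maximum over $k\ge2$ of $R(z_{C_k}-z_j)$ plus terms not involving $z$. This proves monotonicity, and equivariance is immediate. If $C^*$ is the label of the almost surely unique maximising column, then
$$\partial_kf_j=\frac{Rn}\kappa\,\mathbb E\big[\varphi(U)\,(\mathbf 1_{k=j}-\mathbf 1_{C^*=k})\big]. \tag{6}$$

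Since $\alpha<1$, the probability that some label occurs more than $B$ times is negligible. Outside that event, Lemma 6 applies with columns grouped by label. Fix $\delta>0$.

*Lower tail of the threshold.* Apply (T2) to the columns $k\ge2$ with label $j$ or $c$. The reduced thresholds involve neither $z_j$ nor $z_c$. Thus every admissible $z$ satisfies
$$\Theta(z)\ge\min_{\mathcal R}\Theta_{\mathcal R}(Z)-1.$$
For $Z\sim\gamma$, Lemma 6 applies to each of the at most $n^{2B}$ reduced matrices. Use Markov's inequality in $Z$ and a union bound over $j$. Outside a negligible set of $Z$, and uniformly over admissible pairs,
$$\mathbb P(\Theta(z)\le b-\delta A)\ \text{ is negligible}. \tag{7}$$

*Upper bound on the threshold.* Each of the following has probability $1-o(1)$:

- The labels $j$ and $c$ are absent from $C_2,\dots,C_n$.
- $\max_{i\ge2}M_{i1}\le b$.
- $\min_{i,k}\Delta_{ik}\ge b-\delta A+1$, by (T1) and Lemma 6.

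Also, for all $Z$ outside a set of probability $o(1)$ that does not depend on $j$, the event $\max_{k\ge2}(RZ_{C_k}+\kappa G_{1k})\le b$ has conditional probability at least $3/4$. On the intersection of these four events, (3) gives $\Theta(z)\le b+\delta A$. Uniformly over admissible pairs, therefore,
$$\mathbb P(\Theta(z)\le b+\delta A)\ge1/2. \tag{8}$$

*Values.* Put $u=(b-Rz_j)_+/\kappa=O(A)$. Since $\delta$ is arbitrary, (7) and (8) give
$$\mathbb E\,\bar\Phi(U)=e^{-u^2/2+o(A^2)}.$$
This is the first estimate of the proposition.

*Derivatives.* A given label occurs among $C_2,\dots,C_n$ with probability at most $n/K$. By (7), for every $k$,
$$\frac{\mathbb E[\varphi(U)\mathbf 1_{C^*=k}]}{\mathbb E\,\bar\Phi(U)}\le K^{\alpha-1+o(1)}.$$
With (6), this proves the third estimate and reduces the second to evaluating $\mathbb E\varphi(U)/\mathbb E\bar\Phi(U)$.

That ratio is the mean of $\varphi(U)/\bar\Phi(U)=U_++O(1)$ under the law tilted by $\bar\Phi(U)$. The event $U_+<u-\delta A$ has negligible tilted probability by (7). Since $y\bar\Phi(y)\le\varphi(y)$, the event $U_+>u+\delta A$ contributes at most
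$$\frac{\varphi(u+\delta A)}{\mathbb E\,\bar\Phi(U)}\le K^{-\delta^2+o(1)}$$
to the tilted mean of $U_+$. So the ratio is $u+o(A)$. Finally, $Ru/\kappa=\frac A2J'(z_j/A)+o(A)$. ∎

## C Guided Dynamics in the Limit Model

The case $f_j\equiv1$ satisfies Proposition 2 with $\alpha=a=0$, $J=0$ and $I(y)=y^2$. We treat both cases together, and write $E(w)$ for the corresponding exponent in Theorem 3.

**Proposition 7.** *Fix $w\ge1$ and $\bar\tau\ge2$, and let $T=\bar\tau A$. Along (1), as $K\to\infty$,*
$$\log_K\frac{q_T(x(T))}{p^c_T(x(T))}\longrightarrow E(w)\quad\text{in probability}.$$

*Proof.* All estimates hold with probability $1-o(1)$ over $x(0)$.

*Step 1: competing coordinates barely move.* The function $L_j$ increases in $x_j$ and decreases in the other coordinates. By equivariance, $x_j\ge x_k$ implies $h_j\ge h_k$. For $j,k\ne c$, the hyperplane $x_j=x_k$ is invariant under (1). So the competitors keep their initial order $x_{(1)}\ge x_{(2)}\ge\cdots$, and $h_{(m)}\le1/m$.

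Initially $\max_j|x_j|\le A$ and $x_{(B)}\ge A-1/2$. The top competitor has the largest displacement, which is
$$(w-1)\int_0^Th_{(1)}\,d\theta\le x_{(1)}(0)-x_{(B)}(T)\le\frac12+\frac{(w-1)T}B\le1. \tag{9}$$
Thus every pair $(j,x-\theta e_j)$ along the trajectory is admissible, with $Z=x(0)$ and a fixed $D$.

*Step 2: the odds of the target class.* Put $\tau=\theta/A$, $u_j=x_j/A$ and $y=u_c-\tau$. Proposition 2 gives
$$\log_KL_j=u_j^2-I(u_j-\tau)+o(1).$$
A fixed subinterval of $[-1,1]$ contains $K^{1-\min u^2+o(1)}$ of the initial values $u_j$, where the minimum is over the subinterval. By (9), this remains true along the flow.

The minimiser of $I$ on $[-1-\tau,1-\tau]$ is $y_*(\tau)=\min(a,1-\tau)$. Summing over a fine partition gives, uniformly in $\tau\le\bar\tau$,
$$\log_K\sum_{j\ne c}L_j=1-I(y_*(\tau))+o(1).$$
All but a vanishing share of this sum comes from indices with $u_j-\tau=y_*(\tau)+o(1)$. Consequently,
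$$\log_K\frac{h_c}{1-h_c}=\Omega(\tau,y)+o(1),\qquad\Omega(\tau,y)=J(y)+2y\tau+\tau^2-1+I(y_*(\tau)).$$

*Step 3: when guidance stops.* For $\tau,y\ge0$, the function $\Omega$ is strictly increasing in $\tau$ and nondecreasing in $y$. It is strictly increasing in $y$ when $\tau>0$, and $\Omega(0,0)<0$. Let $\tau_w$ be the unique root of $\Omega(\tau,(w-1)\tau)=0$, and put $y_w=(w-1)\tau_w$.

- If $w\le w^\star$, substitution gives $\tau_w=1/w$ and $y_w=y_*(\tau_w)=\lambda$.
- If $w>w^\star$, comparison with $\Omega(1-a,a)=0$ gives $\tau_w<1-a$ and $y_w>a$. Then $y_*(\tau_w)=a$, and the root equation reads
$$w^2\tau_w^2-I(y_w)=(2w-1)\tau_w^2+J(y_w)=1. \tag{10}$$

Now $dy/d\tau=(w-1)(1-h_c)$ and $y(0)=o(1)$. For $\tau\le\tau_w-\delta$, the bound $y\le(w-1)\tau+o(1)$ keeps $\Omega$ below a negative constant. So $h_c=o(1)$ and $y=(w-1)\tau+o(1)$ on that interval. Since $y$ is nondecreasing, $\Omega$ stays above a positive constant for $\tau\ge\tau_w+\delta$. Hence
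$$h_c\to\mathbf 1_{\tau>\tau_w}\quad(\tau\ne\tau_w),\qquad y(\bar\tau)\to y_w. \tag{11}$$

*Step 4: the likelihood ratio.* Let $z=x(T)-Te_c$, so that $p^c_T(x(T))=\gamma(z)f_c(z)$. Use Liouville's formula and $\dot x_j=-(w-1)h_j$ for $j\ne c$. They give
$$\log\frac{q_T}{p^c_T}=\Big[\frac{z_c^2}2-\log f_c(z)\Big]-\frac{x_c(0)^2}2+(w-1)\int_0^T\Big(\operatorname{div}h-\sum_{j\ne c}h_jx_j\Big)d\theta.$$
The bracket is $(I(y_w)+o(1))\log K$, and the next term is bounded in probability. For the integral, write
$$\operatorname{div}h=\sum_jh_j(1-h_j)\,\partial_j\log L_j-\sum_{j\ne k}h_jh_k\,\partial_j\log L_k.$$
By Proposition 2, the second sum is $o(1)$, and
$$\partial_j\log L_j=x_j-\tfrac A2I'(u_j-\tau)+o(A)=O(A).$$
The integrand is therefore
$$-\frac A2\sum_{j\ne c}h_jI'(u_j-\tau)+O(A)\big(h_c(1-h_c)+h_{(1)}\big)+o(A).$$
By (9) and (11), the error terms contribute $o(A^2)$. By Step 2 and (11), the required limit equals
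$$I(y_w)-(w-1)\int_0^{\tau_w}I'(y_*(\tau))\,d\tau=I(y_w)+(w-1)\,I(y_*(\tau_w)).$$
The last equality uses $I(a)=I'(a)=0$.

For $w\le w^\star$, this is $wI(\lambda)$, as claimed. For $w>w^\star$, it is $E=I(y_w)$. By (10), $w\tau_w=\sqrt{1+E}$, so $E=I(\lambda\sqrt{1+E})$. This equation also holds at $w^\star$. Its solution is unique because $(2w-1)\tau^2+J((w-1)\tau)$ is strictly increasing in $\tau\ge0$. When $J=0$, it gives $E=E_0(w)$. ∎

**Lemma 8.** *Let $f_j\equiv1$, $0<w<1$ and $T\ge A/w$. There is a set of $q_T$-probability $1-o(1)$ and $p^c_T$-probability at most $K^{-(1/w-1)^2+o(1)}$.*

*Proof.* Fix a small $\delta>0$. The competing coordinates now increase, and with high probability the largest starts above $(1-\delta/2)A$. While $x_c\le(1-\delta)A$, we have $h_c\le e^{-\theta\delta A/2}$. Since $\dot x_c=w+(1-w)h_c$, it follows that
$$x_c\le x_c(0)+w\theta+\frac2{\delta A}\qquad\text{for }\theta\le\frac{(1-2\delta)A}w.$$
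The quantity $x_c-\theta$ is nonincreasing. With high probability it is therefore below $-(1/w-1)(1-3\delta)A$ at time $T$. Under $p^c_T$ it is standard normal. Let $\delta\to0$. ∎

## D Proof of Proposition 1

### D.1 Regularity of the minibatch coupling

Write $\beta=(Y_1,\dots,Y_m)$ for the batch, with $m\le n$, and $P$ for the projection onto its span. Let $\Pi(z)$ be the probability that the first noise is assigned to $Y_1$, given $\beta$ and given that this noise equals $z$. By exchangeability, $\int\Pi\,d\gamma=1/m$, and $X_0$ has density $m\Pi\gamma$ given $\beta$.

Translating all noises leaves the assignment unchanged. The mean of the last $m-1$ noises is independent of their centred values. For $m\ge2$, the function $\Pi$ is therefore the convolution of a $[0,1]$-valued function of $Pz$ with $\mathcal N(0,\mathrm{Id}/(m-1))$. For $m=1$ it equals one. So $\Pi$ is smooth and positive, and Cauchy–Schwarz gives
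$$|\nabla\Pi|^2\le n\Pi,\qquad\|\nabla^2\Pi\|_{\rm op}\le2n,\qquad\Pi(z')^2\le\Pi(z)\,e^{n|P(z-z')|^2}. \tag{12}$$

Let $\mathbb E_j$ average over batches with first label $j$, and put
$$\Lambda=m\,\Pi(x-\theta Y_1)\,e^{\theta\langle x,Y_1\rangle-\theta^2|Y_1|^2/2}.$$
Then $\hat p^j_\theta=\gamma\hat L_j$ with $\hat L_j=\mathbb E_j\Lambda$, and the conditional field is $\hat v_j=\mathbb E_j[Y_1\Lambda]/\hat L_j$. Define
$$\hat L_\varnothing=\frac1K\sum_j\hat L_j,\qquad\hat h_j=\frac{\hat L_j}{K\hat L_\varnothing},\qquad\hat v_\varnothing=\sum_j\hat h_j\hat v_j.$$
The guided field $\hat v=w\hat v_c-(w-1)\hat v_\varnothing$ is smooth and bounded, so its flow $\Psi$ consists of diffeomorphisms.

For $j\in[K]\cup\{\varnothing\}$, the continuity equation reads
$$\operatorname{div}_\gamma\hat v_j:=\operatorname{div}\hat v_j-\langle x,\hat v_j\rangle=-\frac{\partial_\theta\hat L_j+\langle\hat v_j,\nabla\hat L_j\rangle}{\hat L_j}. \tag{13}$$
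Regard the objects of the limit model as functions on $\mathbb R^d$ through $\bar x=(\langle x,e_k\rangle)_{k\le K}$. They also satisfy (13), with $v_j=e_j$ and $v_\varnothing=\sum_jh_je_j$.

For any $C^1$ family of integrable functions $\mu_\theta$, integration along characteristics gives
$$\|\mu_{\theta_2}-\Psi_\#\mu_{\theta_1}\|_1\le\int_{\theta_1}^{\theta_2}\|\partial_\theta\mu+\operatorname{div}(\mu\hat v)\|_1\,d\theta. \tag{14}$$

### D.2 Proof of part 1

Constants here may depend on everything except $d$ and $\theta\in[0,T]$. Norms $L^r$ are taken under $\gamma$, for arbitrary finite $r$.

*Densities.* We use the two-copy argument of Diaconis and Freedman (1984). Put $\kappa'=\kappa/R$. By Assumption 1, the inner products of the vectors $Y_k-e_{C_k}$ with each other and with the centres tend to zero in probability. Their squared norms tend to $\kappa'^2$.

Take two independent batches and $x\sim\gamma$. Given the batches, $\bar x$ and all projections $\langle x,Y_k\rangle$ are jointly Gaussian. Their covariance converges to that of $\bar x$ and the variables $\bar x_{C_k}+\kappa'G_k$, with independent standard normals $G_k$ across both batches.

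The weight $\Lambda$ is a function of these projections and of the batch Gram matrix. It is continuous near the positive definite limiting Gram matrix, and is at most $ne^{\theta\langle x,Y_1\rangle}$.

In the limit, the exponential in $\Lambda$ equals
$$e^{\theta\bar x_j-\theta^2/2}\cdot e^{\theta\kappa'G_1-\theta^2\kappa'^2/2}.$$
The second factor shifts $G_1$ by $\theta\kappa'$. This cancels the term $-\theta\kappa'^2$ in $\langle x-\theta Y_1,Y_1\rangle$. The remaining assignment problem is that of $M/R$ with $Z_1=\bar x-\theta e_j$. If all batch labels agree, it does not depend on $Z_1$. For each coupling, the limiting average of $\Lambda$ given $\bar x$ is thus $L_j(\theta,\bar x)$.

It follows that $\int\hat L_j^2\,d\gamma$ and $\int\hat L_jL_j\,d\gamma$ both converge to $\int L_j^2\,d\gamma$. All moments are bounded, so $\hat L_j-L_j\to0$ in $L^r$. This proves the claim for $\hat p^c_T$.

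*Derivatives and fields.* By (12), $|\nabla\hat L_j|$ is bounded in $L^r$, and so are the second derivatives of $\hat L_j$ in $\theta$ and along each $e_k$. Translation by a bounded vector maps $L^{2r}$ boundedly into $L^r$. Taking finite differences therefore shows that $\partial_\theta(\hat L_j-L_j)$ and $\partial_{e_k}(\hat L_j-L_j)$ tend to zero in $L^r$. Cauchy–Schwarz also gives
$$|\hat v_j-e_j|\,\hat L_j\le\big(K\|S\|_{\rm op}\,\mathbb E_j\Lambda^2\big)^{1/2}\to0\quad\text{in }L^r.$$

*Denominators.* Since $\int\Pi\,d\gamma\ge1/n$, there is $z'$ with $|Pz'|\le C$ and $\Pi(z')\ge1/(2n)$. For large $d$, with probability at least $1/2$, the batch Gram matrix is at least $(\kappa'^2/2)\,\mathrm{Id}$. On that event, (12) gives
$$\log\Lambda\ge-C\Big(1+\sum_k\langle x,Y_k\rangle^2\Big).$$
By Jensen's inequality,
$$\hat L_j\ge\tfrac12\exp\big(-C(1+|\bar x|^2+x^\top Sx)\big).$$
Here $\operatorname{tr}S$ is bounded and $\|S\|_{\rm op}\to0$. So $1/\hat L_j$ is eventually bounded in every $L^r$ on sets where $\bar x$ is bounded.

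Let $v$ be the field in (1). The preceding estimates, (13) and Hölder's inequality show that $\hat v-v$ and $\operatorname{div}_\gamma(\hat v-v)$ tend to zero in $L^1$ on such sets. Their norms are bounded uniformly in $\theta\le T$.

*Guided laws.* Choose a smooth compactly supported $\chi:\mathbb R^K\to[0,1]$ with $\int\chi\,d\gamma\ge1-\delta$. Let $F_\theta\gamma$ be the image of $\chi\gamma$ under (1). Then $F$ is smooth and compactly supported for $\theta\le T$. For $\mu_\theta=F_\theta(\bar x)\gamma(x)$, the residual in (14) is
$$\gamma\,\big[F\operatorname{div}_\gamma(\hat v-v)+\langle\nabla F,\hat v-v\rangle\big].$$
Its norm, integrated over $[0,T]$, tends to zero. Therefore $\limsup_d\|\hat q_T-q_T\otimes\gamma\|_1\le2\delta$. Let $\delta\to0$. ∎

### D.3 Proof of part 2

Constants now depend only on $R$ and $w$. Put $p=\gamma\hat L_\varnothing$ and $\mathcal T=\partial_\theta+\langle\hat v_\varnothing,\nabla\rangle$. Since $\hat p^c=Kp\,\hat h_c$, the continuity equations give
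$$\partial_\theta\hat p^c+\operatorname{div}(\hat p^c\hat v)=-(w-1)\,Kp\;\mathcal T\hat h_c.$$
We have
$$\mathcal T\hat h_c=\hat h_c\sum_{j\ne c}\hat h_j\big(\mathcal T\log\hat L_c-\mathcal T\log\hat L_j\big).$$
By Cauchy–Schwarz,
$$\mathbb E_p|\mathcal T\hat h_c|\le2\Big(\mathbb E_p\,\hat h_c(1-\hat h_c)\Big)^{1/2}\Big(\mathbb E_p\sum_j\hat h_j\,|\mathcal T\log\hat L_j|^2\Big)^{1/2}.$$

The first expectation is at most the error of any test of $C=c$. By the margin in Assumption 1, the test $\langle x,e_c\rangle>\theta/2$ fails only if $|\langle X_0,e_c\rangle|\ge\theta/4$. So this expectation is at most $2e^{-\theta^2/32}$.

For the second, differentiation of $\Lambda$ shows that $\mathcal T\log\hat L_j$ is the posterior mean, given the state and label $j$, of
$$\langle\hat v_\varnothing-Y_1,\nabla\log\Pi(X_0)\rangle+\langle X_0,Y_1\rangle+\theta\langle\hat v_\varnothing,Y_1\rangle.$$
Given the batch, $X_0$ has density $m\Pi\gamma\le n\gamma$. By (12), $\mathbb E|\nabla\log\Pi(X_0)|^2\le n^2$, and also $\mathbb E\langle X_0,Y_1\rangle^2\le Cn$. The second expectation is thus at most $C(n+\theta)^2$.

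The residual has $L^1$ norm at most $CK(n+\theta)e^{-\theta^2/64}$. Insert this in (14) and use $n\le K$. ∎

## E Proofs of the Main Results

**Proof of Theorem 3.** Fix $\varepsilon$ and $\delta$, and write $E=E(w)$. Take $T=\bar\tau A$ with $\bar\tau^2/64>E+\delta+3$. The error in Proposition 1(2) is then $O(K^{-E-\delta-1})$.

By Proposition 7, the set
$$\mathcal S=\{K^{E-\delta/2}\le q_T/p^c_T\le K^{E+\delta/2}\}$$
has $q_T$-probability $1-o(1)$. Its $p^c_T$-probability is at most $K^{-E+\delta/2}$. Any set of $q_T$-probability at least $\varepsilon/2$ meets $\mathcal S$ in a set of $p^c_T$-probability at least $(\varepsilon/2-o(1))K^{-E-\delta/2}$. Both statements remain true after taking products with $\gamma$.

Fix a large $K$. A total variation change in the second argument of $\mathrm{cov}_\varepsilon$ changes its value by at most that amount. A change in the first argument is absorbed by adjusting $\varepsilon$. Proposition 1(1) therefore transfers the bounds to $(\hat q_T,\hat p^c_T)$ for large $d$. By Proposition 1(2) and invariance under bijections, they transfer to $(\hat q_\theta,\hat p^c_\theta)$ for all $\theta\ge T$.

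It remains to undo the rescaling and let $t\to1$. Given $C=c$, the pair $(X_0,X_1)$ has a density. The linear map $(X_0,X_1)\mapsto(X_0,X_t)$ tends to the identity, so the conditional law of $X_t$ tends to $P_c$ in total variation. This proves the theorem.

The same transfer applies to Lemma 8. For the independent and class-conditional couplings at $0<w<1$, it gives
$$\mathrm{cov}_\varepsilon(Q^w_t\mid P_c)\le K^{-(1/w-1)^2+o(1)}. \tag{15}$$
∎

**Proof of Corollary 4.** On $[1,w^\star]$,
$$E_{\rm GT}=\frac{(a-\lambda)^2}{\kappa^2(1-\lambda)},\qquad\frac{E_{\rm GT}}{E_0}=\frac{(a/\lambda-1)^2(1+\lambda)}{\kappa^2}.$$
Logarithmic differentiation shows that both decrease in $\lambda\in(0,a)$. The ratio runs from $\infty$ to $0$.

For $w\ge w^\star$, equation (10) becomes
$$J(y_w)+\frac{2w-1}{(w-1)^2}\,y_w^2=1.$$
The fraction decreases to zero and $J\le\alpha<1$. So $y_w$ increases from $a$ to infinity, and $E_{\rm GT}=I(y_w)$ increases. Equation (10) also gives
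$$E_0-E_{\rm GT}=\frac{w^2J(y_w)}{2w-1}.$$
Here $J(y_w)\ge J(a)=a^2>0$, and $J(y_w)=\alpha$ once $y_w\ge\sqrt\alpha/R$. This proves parts 1–3.

For part 4, the class densities of $X_0$ relative to $\gamma$ are bounded by $n$. By Proposition 1 at $T=0$, the mutual information converges to $\int f_c\log f_c\,d\gamma$. By (7),
$$f_c(z)\le K^{J(z_c/A)+\delta}\qquad\text{for }|z_c|\le2A,$$
outside a set of negligible $\gamma$-measure. Since $f_c\le n$ and $I$ vanishes only at $a$, we get $z_c/A\to a$ in probability under $f_c\gamma$. This gives the upper bound $(J(a)+o(1))\log K=(a^2+o(1))\log K$. Data processing for the event $\{z_c\ge(a-\delta)A\}$ gives the matching lower bound. ∎

**Proof of Corollary 5.** Write $\sqrt E=\tan\phi$ with $0<\phi<\pi/2$. The gain ratio is then $(1+\sqrt E)/(1-\sin\phi)$. Every $w>0$ satisfies
$$ws_-\le\frac1{1+\sqrt E}\qquad\text{or}\qquad ws_+\ge\frac1{1-\sin\phi}.$$
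For the independent and class-conditional couplings, (15) handles the first case. In the second case, $E_0(ws_+)\ge E$.

For GT, we have $E\le E_{\rm GT}(1)$, so there are $1\le w_-<w^\star<w_+$ with $E_{\rm GT}(w_\pm)=E$. The exponent is below $E$ between them. It suffices to show that $w_+/w_->s_+/s_-$. The hypothesis $\alpha\ge R^2$ gives $a\ge R^2$, and hence $1-a\le\kappa^2$.

Put $r=\sqrt{w^\star/w_-}>1$. Theorem 3(2) gives
$$r-\frac1r=\kappa\sqrt{\frac E{1-a}}\ge\sqrt E,\qquad\text{so}\qquad\frac{w^\star}{w_-}=r^2>1+\sqrt E.$$

At $w_+$, the bound $I(y)\le(y-a)^2/\kappa^2$ and Theorem 3(3) give
$$1-\frac1{w_+}\ge a\cos\phi+\kappa\sin\phi.$$
Since $1-\kappa=R^2/(1+\kappa)\le a/(1+\kappa)$ and $\tan\phi\le\kappa$,
$$\kappa-1+a\ge\frac{a\kappa}2\ge a\tan\frac\phi2.$$
This rearranges to $a\cos\phi+\kappa\sin\phi\ge a+(1-a)\sin\phi$. Therefore $w_+/w^\star\ge1/(1-\sin\phi)$. Multiplying the two ratios completes the proof. ∎
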